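# A Short Proof of the Limiting Power Increase Ratio in Sequentially Adaptive Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive power tempering raises the power of an objective function in steps that hold relative effective sample size at a target. Durham and Geweke showed that, for a smooth objective with a unique, well separated, nondegenerate interior maximum, the proportional increase in power tends to a constant determined by the dimension and the target. This paper gives a shorter proof. One application of dominated convergence shows that the normalizing constant obeys an asymptotic power law, and the limit then follows from an exact identity. The argument needs no limiting distribution, evaluates no Gaussian integral, and places no prior restriction on the increments. The result is proved when particle averages are replaced by expectations. It is also proved for a growing number of particles, under a formal version of the ergodicity that the original proof assumes.

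## 1 Introduction

Power tempering is a way of maximizing a function $h$ on a subset of $\mathbb{R}^k$ by moving a population of particles through densities proportional to $p(x)\exp[r_\ell h(x)]$, where $0=r_0<r_1<\cdots$. In sequentially adaptive Bayesian learning (SABL) each new power is chosen so that the importance weights have relative effective sample size $\eta\in(0,1)$. This rule is common in sequential Monte Carlo (Jasra et al., 2011; Beskos et al., 2016), and Geweke and Frischknecht (2014) developed it for optimization. The theory in Durham and Geweke (2015), hereafter DG, culminates in their Proposition 5: at a regular global mode, and with ergodic particles, the *power increase ratio* $\rho_\ell=(r_\ell-r_{\ell-1})/r_{\ell-1}$ has the limit

$$\rho=\eta^{-2/k}-1+\left[\left(\eta^{-2/k}-1\right)\eta^{-2/k}\right]^{1/2}. \tag{1}$$

The proof in DG is the only one I know.[^1] It expands each weight about the mode and restricts the growth of the increments in order to discard a cubic remainder. It then appeals to a separate proposition on asymptotic normality, standardizes by a Cholesky factor, evaluates two Gaussian integrals, and selects a root of a quadratic. It takes for granted that $r_\ell\to\infty$ and that $\rho_\ell$ has a limit.

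The proof here works with one scalar function, the normalizing constant $Z(r)$. The relative effective sample size of a step from $r$ to $r+s$ involves $Z$ only at $r$, $r+s$ and $r+2s$. None of these points lies below $r$. Convergence of $r^{k/2}Z(r)$ therefore controls steps of every size at once, and the existence of the limit comes out together with its value.

The ingredients are known. The asymptotic behavior of $Z$ is Laplace's method, which Hwang (1980) applied to Boltzmann distributions. The expression for the moments of the weights in terms of $Z$ is standard in annealing (Štefankovič et al., 2009, equation (5)). The closest idea is that of Lovász and Vempala (2006), who multiply $Z$ by a power of $r$ and use log-concavity to obtain a one-sided bound on the same moment ratio; see also Kalai and Vempala (2006) and Marion et al. (2018). Here convergence of the rescaled constant takes the place of log-concavity, and gives a limit instead of a bound. Chopin et al. (2024) derive geometric growth of the powers for Gaussian targets in a small-step approximation. The proofs below rely on none of these papers and on no proposition of DG.

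Section 2 sets out the problem and the conditions. Section 3 states the results, and Section 4 gives two examples that clarify their scope. Section 5 contains the proofs.

[^1]: Numbering and comparisons refer to the October 2015 manuscript. I have not examined the journal version, Geweke and Durham (2019).

## 2 Power tempering for optimization

### 2.1 The objective function

The set $X\subseteq\mathbb{R}^k$, the objective function $h:X\to\mathbb{R}$ and the initial kernel $p:X\to[0,\infty)$ are measurable.

**Condition 1** *Regular global mode. There is an interior point $x^*$ of $X$ such that:*

*(a) $p$ is integrable on $X$, and is continuous and positive at $x^*$;*

*(b) $h(x)=h(x^*)+\frac12(x-x^*)'H(x-x^*)+o(|x-x^*|^2)$ as $x\to x^*$, with $H$ negative definite;*

*(c) for every $\delta>0$ there is $\varepsilon>0$ such that $h(x)\le h(x^*)-\varepsilon$ whenever $|x-x^*|\ge\delta$.*

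This is weaker than Conditions 1–3 of DG. Part (a) follows from their 1(b), 1(c) and 3(a), part (b) from their 3(b)–(d) and Taylor's theorem, and part (c) from their Condition 2. (Their Proposition 5 names only Condition 3, but all three are in force: Condition 2 defines $x^*$, and the normal limit used in the proof requires Conditions 1–3.)

Translating $x$ or adding a constant to $h$ leaves the tempering sequence unchanged. From now on take $x^*=0$ and $h(0)=0$, so that $h\le0$. For $r\ge0$ let

$$Z(r)=\int_X p(x)e^{rh(x)}\,dx,$$

and let $P_r$ be the distribution with density $pe^{rh}/Z(r)$.

### 2.2 The choice of power

Cycle $\ell$ begins with a power $r_{\ell-1}$ and particles $x_1^{(\ell-1)},\dots,x_n^{(\ell-1)}$ representing $P_{r_{\ell-1}}$. An increment $s$ gives a particle at $x$ the weight $e^{sh(x)}$. The mean weight and the relative effective sample size are

$$M_\ell(s)=\frac1n\sum_{i=1}^n \exp\left[s\,h\big(x_i^{(\ell-1)}\big)\right],\qquad f_\ell(s)=\frac{M_\ell(s)^2}{M_\ell(2s)}.$$

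The *particle sequence* has $r_0=0$ and $r_\ell=r_{\ell-1}+s_\ell$, where $s_\ell>0$ solves $f_\ell(s_\ell)=\eta$. Ties among the particles can leave this equation without a solution. In that event set $s_\ell=1$, so that the sequence is always defined.

Under $P_r$ the expected weight is $Z(r+s)/Z(r)$. Replacing averages by expectations therefore turns $f_\ell(s)$ into $F(r_{\ell-1},s)$, where

$$F(r,s)=\frac{Z(r+s)^2}{Z(r)\,Z(r+2s)}. \tag{2}$$

A *population sequence* has $r_0=0$ and $r_\ell=r_{\ell-1}+s_\ell$, where $s_\ell>0$ solves $F(r_{\ell-1},s_\ell)=\eta$. For either kind of sequence, $\rho_\ell=s_\ell/r_{\ell-1}$ for $\ell\ge2$.

DG pass from averages to expectations by invoking ergodicity of the particles, letting $\ell\to\infty$ and then $n\to\infty$. To make that assumption explicit, define the sampling error

$$e_\ell(a,b)=M_\ell(s)-\frac{Z(r_{\ell-1}+s)}{Z(r_{\ell-1})}\qquad\text{at } s=a\,r_{\ell-1}+b.$$

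**Condition 2** *Ergodicity. For all constants $a,b\ge0$ and $\kappa>0$:*

*(a) $\lim_{n\to\infty}\Pr(|e_\ell(a,b)|>\kappa)=0$ for each $\ell$;*

*(b) $\lim_{n\to\infty}\limsup_{\ell\to\infty}\Pr(|e_\ell(a,b)|>\kappa)=0$.*

Part (a) is a law of large numbers within a cycle, and part (b) is the same law with the limits in the order used by DG. Both concern increments given by a fixed rule, and assume nothing about the increment that the particles select. Both hold if the particles are independent draws from $P_{r_{\ell-1}}$ given $r_{\ell-1}$: the weights lie in $[0,1]$, so Chebyshev's inequality bounds each probability by $1/(4n\kappa^2)$. For the particles produced by the adaptive Metropolis steps of SABL, ergodicity is an assumption here, as it is in DG.

## 3 Convergence of the power increase ratio

Define

$$G(t)=\left[\frac{1+2t}{(1+t)^2}\right]^{k/2}=\left[1-\left(\frac{t}{1+t}\right)^2\right]^{k/2}.$$

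The second form shows that $G$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$ with a continuous inverse. With $\sigma=(1-\eta^{2/k})^{1/2}$,

$$G^{-1}(\eta)=\frac{\sigma}{1-\sigma}=\frac{\sigma^2+\sigma}{\eta^{2/k}}=\rho,$$

the constant in (1). The first result connects $G$ with the tempering rule.

**Proposition 1** *Scaling of the normalizing constant. Given Condition 1, $Z$ is positive and continuous on $[0,\infty)$, and $c(r)=r^{k/2}Z(r)$ has a finite positive limit as $r\to\infty$. For all $r,t>0$,*

$$F(r,tr)=G(t)\cdot\frac{c(r+tr)^2}{c(r)\,c(r+2tr)}. \tag{3}$$

**Proof.** See Section 5. ■

As $r\to\infty$ the last factor in (3) tends to one uniformly in $t$. The limit of $c$, which contains both $H$ and $p(x^*)$, cancels. This is why $\rho$ depends on the problem only through its dimension.

The next two results are Proposition 5 of DG, first for the limiting equation that its proof solves and then for the particles themselves. Each follows directly from Proposition 1, and neither uses the other.

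**Proposition 2** *Limiting ratio for the population. Given Condition 1, a population sequence exists, and every population sequence satisfies $r_\ell\to\infty$ and $\rho_\ell\to\rho$.*

**Proof.** See Section 5. ■

**Proposition 3** *Limiting ratio for the particles. Given Conditions 1 and 2(a), for every $\gamma>0$ there is $L$ such that the particle sequence satisfies*

$$\lim_{n\to\infty}\Pr(|\rho_\ell-\rho|\ge\gamma)=0\quad\text{for every }\ell>L.$$

*If Condition 2(b) also holds, then*

$$\lim_{n\to\infty}\limsup_{\ell\to\infty}\Pr(|\rho_\ell-\rho|\ge\gamma)=0.$$

**Proof.** See Section 5. ■

## 4 Examples

### 4.1 A fixed number of particles

The limit in $n$ cannot be removed from Proposition 3. Let $p$ be uniform on $X=[-1,1]$, $h(x)=-x^2/2$ and $\eta\in(1/2,1)$. In each cycle draw two particles $x_1,x_2$ independently from $P_{r_{\ell-1}}$. Then

$$f_\ell(s)=\frac{(1+w)^2}{2(1+w^2)},\qquad w=\exp\left(-s|x_1^2-x_2^2|/2\right),$$

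so $s_\ell=A/|x_1^2-x_2^2|\ge A$ for a constant $A>0$ determined by $\eta$. Hence $r_\ell\to\infty$. Given $r_{\ell-1}$, each $r_{\ell-1}^{1/2}x_i$ is standard normal truncated at $\pm r_{\ell-1}^{1/2}$. Thus $\rho_\ell$ converges in distribution to $A/|z_1^2-z_2^2|$, where $z_1,z_2$ are independent standard normal variables. This limit is not a constant.

### 4.2 A flat mode

The proofs of Propositions 2 and 3 use Condition 1 only through $h\le0$ and Proposition 1. They therefore apply, with $2\lambda$ in place of $k$, whenever $p$ is integrable, $h\le0$, and $r^\lambda Z(r)$ has a finite positive limit for some $\lambda>0$.

For example, let $p$ be uniform on $[-1,1]$ and $h(x)=-x^4$. The substitution $x=r^{-1/4}u$ gives $\lambda=1/4$. At $\eta=1/2$ the population ratio tends to $15+\sqrt{240}\approx30.5$, compared with $3+\sqrt{12}\approx6.5$ at a regular mode in one dimension.

## 5 Proofs of propositions

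**Proposition 1** (Scaling of the normalizing constant).

*Proof.* Positivity of $Z$ is clear. Continuity follows by dominated convergence, since $pe^{rh}\le p$.

By Condition 1 there are a ball $B\subseteq X$ centered at $0$ and constants $\alpha,\varepsilon>0$ such that $p\le2p(0)$ and $h(x)\le-\alpha|x|^2$ on $B$, while $h\le-\varepsilon$ on $X\setminus B$. The set $X\setminus B$ contributes at most $r^{k/2}e^{-\varepsilon r}Z(0)$ to $c(r)$, and this tends to zero. With $x=r^{-1/2}u$, the ball contributes

$$\int_{r^{1/2}B}p\big(r^{-1/2}u\big)\exp\left[r\,h\big(r^{-1/2}u\big)\right]du\;\longrightarrow\;p(0)\int_{\mathbb{R}^k}e^{u'Hu/2}\,du\in(0,\infty), \tag{4}$$

because the integrand converges pointwise and is dominated by $2p(0)e^{-\alpha|u|^2}$. Substituting $Z(r)=r^{-k/2}c(r)$ in (2) gives (3). ■

The same argument applies when the integrals in (4) are restricted to a Borel set of values of $u$. Dividing by $c(r)$ then shows that the law of $r^{1/2}x$ under $P_r$ tends to $N(0,-H^{-1})$. This recovers Proposition 4 of DG, which is not needed below.

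**Proposition 2** (Limiting ratio for the population).

*Proof.* For fixed $r\ge0$, the function $F(r,s)$ is continuous in $s$, equals $1$ at $s=0$, and is $O(s^{-k/2})$ as $s\to\infty$. So $F(r,s)=\eta$ has a positive solution.

If the increasing sequence $r_\ell$ had a finite limit $\bar r$, then $s_\ell\to0$ and $\eta=F(r_{\ell-1},s_\ell)\to F(\bar r,0)=1$, which is false. So $r_\ell\to\infty$.

Now put $r=r_{\ell-1}$ and $t=\rho_\ell$ in (3). The left side is $\eta$. All three arguments of $c$ are at least $r_{\ell-1}$, so the last factor tends to $1$. Therefore $G(\rho_\ell)\to\eta$, and $\rho_\ell\to G^{-1}(\eta)=\rho$. ■

**Proposition 3** (Limiting ratio for the particles).

*Proof.* The function $K=\log M_\ell$ is convex, because $K''$ is a weighted variance of the values of $h$. Hence $(\log f_\ell)'(s)=2K'(s)-2K'(2s)\le0$, and $f_\ell$ is nonincreasing. (This is the argument of Štefankovič et al., 2009, Lemma 4.5; see also Beskos et al., 2016.)

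It suffices to consider $\gamma<\rho$, so that $1>G(\rho-\gamma)>\eta>G(\rho+\gamma)$. By Proposition 1 there are $\kappa\in(0,1-\eta)$ and $R>0$ with

$$F\big(r,(\rho-\gamma)r\big)>\eta+\kappa,\qquad F\big(r,(\rho+\gamma)r\big)<\eta-\kappa\qquad(r\ge R).$$

Since $F$ is uniformly continuous on $[0,R]\times[0,1]$ and $F(r,0)=1$, there is $\beta\in(0,1]$ with $F(r,\beta)>\eta+\kappa$ for all $r\le R$.

Call cycle $\ell$ *accurate* if $|f_\ell(s)-F(r_{\ell-1},s)|\le\kappa$ at the three points $s=\beta$ and $s=(\rho\pm\gamma)r_{\ell-1}$. Because $f_\ell$ is continuous and nonincreasing, an accurate cycle has

- $s_\ell\ge\beta$ if $r_{\ell-1}\le R$;
- $|\rho_\ell-\rho|<\gamma$ if $r_{\ell-1}\ge R$.

Let $L=\lceil R/\beta\rceil$. If cycles $1,\dots,L$ are accurate, then $r_L\ge R$. Writing $q_j$ for the probability that cycle $j$ is not accurate,

$$\Pr(|\rho_\ell-\rho|\ge\gamma)\le q_1+\dots+q_L+q_\ell\qquad(\ell>L). \tag{5}$$

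It remains to bound $q_j$. For fixed $a,b\ge0$ the expected weight $Z(r+ar+b)/Z(r)$ is positive and continuous in $r$, and tends to $(1+a)^{-k/2}$. It is therefore bounded away from zero. The map $(y,z)\mapsto y^2/z$ is uniformly continuous on $[0,1]\times[z_0,1]$ for each $z_0>0$. So there is $\kappa'>0$, independent of $j$ and $n$, such that cycle $j$ is accurate whenever the six errors $e_j$, at the three points and their doubles, are at most $\kappa'$ in absolute value.

Condition 2(a) thus gives $\lim_n q_j=0$ for each $j$, and Condition 2(b) gives $\lim_n\limsup_\ell q_\ell=0$. Both conclusions follow from (5). ■

## References

Beskos A, Jasra A, Kantas N, Thiéry AH. 2016. On the convergence of adaptive sequential Monte Carlo methods. Annals of Applied Probability 26: 1111–1146. arXiv:1306.6462.

Chopin N, Crucinio FR, Korba A. 2024. A connection between tempering and entropic mirror descent. Proceedings of the 41st International Conference on Machine Learning. arXiv:2310.11914.

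Durham G, Geweke J. 2015. Sequentially adaptive Bayesian learning algorithms for inference and optimization. Manuscript, October 2015.

Geweke J, Durham G. 2019. Sequentially adaptive Bayesian learning algorithms for inference and optimization. Journal of Econometrics 210: 4–25.

Geweke J, Frischknecht B. 2014. Exact optimization by means of sequentially adaptive Bayesian learning. Working paper, University of Technology Sydney.

Hwang CR. 1980. Laplace's method revisited: Weak convergence of probability measures. Annals of Probability 8: 1177–1182.

Jasra A, Stephens DA, Doucet A, Tsagaris T. 2011. Inference for Lévy-driven stochastic volatility models via adaptive sequential Monte Carlo. Scandinavian Journal of Statistics 38: 1–22.

Kalai AT, Vempala S. 2006. Simulated annealing for convex optimization. Mathematics of Operations Research 31: 253–266.

Lovász L, Vempala S. 2006. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. Journal of Computer and System Sciences 72: 392–417.

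Marion J, Mathews J, Schmidler SC. 2018. Finite sample bounds for sequential Monte Carlo and adaptive path selection using the $L_2$ norm. arXiv:1807.01346, revised version.

Štefankovič D, Vempala S, Vigoda E. 2009. Adaptive simulated annealing: A near-optimal connection between sampling and counting. Journal of the ACM 56(3): Article 18. Numbering follows arXiv:cs/0612058.
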